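# HOW MUCH SIDE INFORMATION CAN NEARLY UNIFORM WEIGHTS CARRY? A RATE–DISTORTION BOUND FOR WEIGHTED CONVEX M-ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $Z_1,\dots,Z_n$ be independent observations containing auxiliary variables $X_1,\dots,X_n$ of known distribution. This side information can be used by computing one set of weights from the $X_j$ and inserting it into every convex criterion function of interest. We determine what such weights can achieve when their design effect tends to one and the influence functions are bounded. For the linear terms of the estimates, weighting is equivalent to correcting the unweighted estimates with a message of $o(n)$ nats. The equivalence holds for all convex Lipschitz losses, up to recentering and a small multiple of the Rademacher constant of the family of problems. For random samples and uniformly regular convex criteria, we deduce that asymptotically uniform weights can make every estimate efficient if and only if the regressions of the influence functions on $X$ lie within $o(1)$ of a space of dimension $o(n)$. We also find the sharp constant in the maximal error of $n^a$ such estimates. If their explained and unexplained parts are uncorrelated across problems, and $X$ explains a fraction $\rho$ of their common variance, the leading-order gain disappears exactly when $a\ge 1/(1-\rho)$.

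*AMS 2000 subject classifications:* Primary 62G05; secondary 62G20, 62B10.

*Keywords and phrases:* Calibration, convex minimization, design effect, empirical likelihood, quantile regression, rate–distortion function, side information.

## 1. Introduction

Empirical likelihood (Owen [16], Qin and Lawless [18]) and calibration (Deville and Särndal [8]) express side information as weights on the observations. Tan and Peng [20] inserted empirical likelihood weights into convex criterion functions. Positive weights preserve convexity, and with finitely many constraints the same weights improve quantiles, regression quantiles and other M-estimates. Chan and Yam [5] constructed common weights for a fixed number of estimands, and Lou *et al.* [14] used empirical likelihood weights for covariate adjustment in randomized trials. Wang and Peng [21] let the number of constraints grow, at the rate $o(n^{1/4})$ in the case of known marginals. Portier and Segers [17] treated signed regression weights with growing dimension under a leverage condition.

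These papers analyze particular weights. A question that they leave open is how far weighting itself can go. Rich side information may allow each of a large number of parameters to be estimated efficiently by a separate correction. Which of these gains can one set of weights deliver at the same time?

Let $Z_1,\dots,Z_n$ be independent, let $X_j$ be a function of $Z_j$, and write $\mathbf X=(X_1,\dots,X_n)$. The side information is the distribution of $\mathbf X$. A *weighting* is a measurable function $\pi=\pi(\mathbf X)\in\mathbb R^n$ with $\sum_j\pi_j=1$. Its *design effect* (Kish [12]) is
$$\operatorname{deff}(\pi)=E\Big(n\sum_{j=1}^n\pi_j^2\Big)=1+E\Big(\frac1n\sum_{j=1}^n(n\pi_j-1)^2\Big).$$
This is the factor by which $\pi$ multiplies the variance of a mean of i.i.d. variables independent of $\mathbf X$. Weights that are to harm no estimate must therefore have design effect tending to one.

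We call $\pi$ *$\varepsilon$-uniform* if $\max_j|n\pi_j-1|\le\varepsilon$. A sequence of weightings is *asymptotically uniform* if it is $\varepsilon_n$-uniform for some $\varepsilon_n\to0$. The weights in [20] have this property outside events of vanishing probability.

Given convex criterion functions $m_1,\dots,m_M$, let $\hat\theta_l$ minimize $\sum_j\pi_jm_l(Z_j,\vartheta)$. Collect the influence functions of the unweighted estimates in a vector $\varphi$. The linear terms of the unweighted and weighted estimates are
$$S(\varphi)=n^{-1/2}\sum_{j=1}^n\varphi(Z_j),\qquad S^\pi(\varphi)=n^{1/2}\sum_{j=1}^n\pi_j\varphi(Z_j).$$

We compare weighting with another way of passing on side information. Someone who sees $\mathbf X$ publishes a message $J$, and each analyst subtracts from $S(\varphi)$ whichever centered function of $J$ suits the problem best. Theorem 2.1 shows that a message of $o(n)$ nats can be replaced by one asymptotically uniform weighting. This weighting serves all bounded $\varphi$ and all convex Lipschitz losses, with an error negligible relative to the Rademacher constant of $\varphi$. Conversely, a weighting with design effect $1+o(1)$ can be replaced by such a message, up to a constant shift. The efficiency bound for these weightings is thus a distortion–rate function. We evaluate the bound for squared and maximal error, and characterize when common weights are efficient.

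The proof rests on the following observation. By an inequality of Marton [15], changing $o(n)$ observations makes the sample independent of the message. We show that the effect of this change can be reproduced by slightly adjusting all the weights. This step uses a combinatorial lemma of Alon, Hanneke, Holzman and Moran [1] and a relative deviation argument of the kind in Bartlett and Lugosi [3].

The formulas we obtain have relatives elsewhere. Eigenvalue decay governs kernel quadrature (Bach [2]; Hayakawa, Oberhauser and Lyons [10]). The replacement of $\log M$ by $\log(M/n)$ is familiar from Spencer [19]. The optimization behind our maximal error constant is that of Derrida's two-level random energy model [7].

Section 2 states the results, Section 3 works out an example with many medians, and Section 4 gives the proofs.

## 2. The main results

All spaces are standard Borel. Let $\varphi$ be a bounded measurable function with values in $\mathbb R^N$, and let $\|\cdot\|$ be any norm on $\mathbb R^N$. The *Rademacher constant* of $\varphi$ is
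$$\Gamma(\varphi)=\sup E\Big\|\sum_i\sigma_ia_i\varphi(z_i)\Big\|.$$
Here the $\sigma_i$ are independent random signs, and the supremum is over finite sequences of points $z_i$ and numbers $a_i$ with $\sum_i a_i^2\le1$. For a norm given by an inner product, $\Gamma(\varphi)=\sup\|\varphi\|$ whatever $N$ is. For the maximum norm, $\Gamma(\varphi)\le(2\log 2N)^{1/2}\sup\|\varphi\|$.

A *loss* is a convex function $L:\mathbb R^N\to\mathbb R$ with $|L(y)-L(y')|\le\|y-y'\|$. A *message* $J$ is a function of $\mathbf X$ and of independent randomization. Its size is the mutual information $I(J;\mathbf X)$. A *decoder* is an $\mathbb R^N$-valued function $c$ with $E\|c(J)\|<\infty$.

**THEOREM 2.1.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$, depending only on $\varepsilon$, such that the following hold for every $n$ and all independent $Z_1,\dots,Z_n$.*

*(a) For every message $J$ with $I(J;\mathbf X)\le\delta n$ there is an $\varepsilon$-uniform weighting $\pi$, depending only on the joint distribution of $(\mathbf X,J)$, such that*
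$$EL\big(S^\pi(\varphi)\big)\le EL\big(S(\varphi)-c(J)+Ec(J)\big)+\varepsilon\Gamma(\varphi)$$
*for all bounded $\varphi$, all norms, all decoders $c$ and all losses $L$.*

*(b) For every weighting $\pi$, possibly signed, with $\operatorname{deff}(\pi)\le1+\delta$ there is a message $J$ with $I(J;\mathbf X)\le\varepsilon n$ and the following property. For every bounded $\varphi$ and every norm there is a decoder $c$ such that, for all losses $L$,*
$$EL\big(S(\varphi)-c(J)\big)\le EL\big(S^\pi(\varphi)\big)+\varepsilon\Gamma(\varphi).$$

The weights in (a) are chosen before the problem, so the analyst need not know the best decoder. Taking $c=0$ shows that they increase no risk by more than $\varepsilon\Gamma(\varphi)$. Taking $L$ linear shows that they change the mean by at most the same amount.

To state the resulting bound, put
$$W(\delta)=\inf\big\{EL(S^\pi(\varphi)-b):\operatorname{deff}(\pi)\le1+\delta,\ b\in\mathbb R^N\big\},$$
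$$\mathscr D(\delta)=\inf\big\{EL(S(\varphi)-c(J)):I(J;\mathbf X)\le\delta n,\ c\text{ a decoder}\big\}.$$
The second quantity is the distortion–rate function of $S(\varphi)$ for an encoder who observes only $\mathbf X$ (Dobrushin and Tsybakov [9]). Applied to shifted losses, Theorem 2.1 gives $W(\varepsilon)\le\mathscr D(\delta)+\varepsilon\Gamma(\varphi)$ and $\mathscr D(\varepsilon)\le W(\delta)+\varepsilon\Gamma(\varphi)$. This proves the following.

**COROLLARY 2.1.** *Let the distributions, $N$, $\varphi$, the norm and the loss $L\ge0$ vary arbitrarily with $n$, subject to $\Gamma(\varphi)\le1$. Then*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}W(\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathscr D(\delta).$$

The weights in (a) come from a compactness argument, and we give no fast algorithm for them. For a specified loss and a bounded vector $u$ of constraint functions of $X$, however, one can minimize $L(S^\pi(u))$ over $\varepsilon$-uniform vectors. This convex program does not involve the distribution of $\mathbf X$, and its solution satisfies the bound in (a) for that loss and $\varphi=u$.

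In the next three theorems the observations are i.i.d. copies of $Z$, whose distribution may vary with $n$, and $E\varphi(Z)=0$. Set
$$h(X)=E(\varphi(Z)\mid X),\qquad r(Z)=\varphi(Z)-h(X).$$
When only the distribution of $X$ is known, $r$ is the efficient influence function; see [4]. No recentering is needed in these theorems.

**SQUARED ERROR.** Let the norm come from an inner product, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $h(X)$. Write $\Lambda(x)=\sum_{i>x}\lambda_i$.

**THEOREM 2.2.** *Suppose $\|\varphi\|\le1$. For every $\varepsilon\in(0,1)$ there is a $\delta>0$, depending only on $\varepsilon$, such that*

*(a) some $\varepsilon$-uniform weighting satisfies $E\|S^\pi(\varphi)\|^2\le E\|r\|^2+\Lambda(\delta n)+\varepsilon$;*

*(b) every weighting with $\operatorname{deff}(\pi)\le1+\delta$ satisfies $E\|S^\pi(\varphi)\|^2\ge E\|r\|^2+\Lambda(\varepsilon n)-\varepsilon$.*

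The price of common weights is therefore the explainable variance beyond the first $o(n)$ principal components.

**CONVEX M-ESTIMATES.** Write $|\cdot|$ for the Euclidean norm. We use a uniform version, for bounded scores, of the conditions in [11, 20]. The integer $k$, the constant $B$ and the function $\omega$, with $\omega(0+)=0$, do not depend on $l$ or $n$.

**(C)** For $l=1,\dots,M$, the function $m_l(z,\cdot)$ is convex on $\mathbb R^k$. At $\theta_l$ it has a subgradient $D_l(z)$ with $|D_l|\le B$ and $ED_l(Z)=0$. For $|t|\le1$, the remainder
$$R_l(z,t)=m_l(z,\theta_l+t)-m_l(z,\theta_l)-D_l(z)^\top t$$
satisfies $R_l(z,t)\le B|t|$ and $|ER_l(Z,t)-t^\top H_lt/2|\le\omega(|t|)|t|^2$. The matrix $H_l$ is symmetric with eigenvalues in $[1/B,B]$.

Now $\varphi_l=-H_l^{-1}D_l$ and $N=kM$. Let $h_l$ and $r_l$ be the corresponding blocks of $h$ and $r$. For nonnegative weights, put $e_l=\sqrt n(\hat\theta_l-\theta_l)$, and regard this error as infinite if there is no minimizer.

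**THEOREM 2.3.** *Assume (C), with $M=M_n$ arbitrary. The following are equivalent.*

*(i) There are asymptotically uniform weightings for which $e_l-S(r_l)\to0$ in probability, uniformly in $l$. That is, $\max_lP(|e_l-S(r_l)|>\eta)\to0$ for every $\eta>0$.*

*(ii) There are weightings, possibly signed, with $\operatorname{deff}(\pi)\to1$ for which $S^\pi(\varphi_l)-S(r_l)\to0$ in the same sense.*

*(iii) There are spaces $V_n$ of centered square-integrable functions of $X$, with $\dim V_n=o(n)$, such that the largest $L_2$-distance from a component of $h$ to $V_n$ tends to zero.*

*The weights in (i) can be chosen to depend only on $V_n$ and the distribution of $X$.*

In particular, any $o(n)$ problems satisfying (C) can be solved efficiently with common weights, however they are correlated.

**MAXIMAL ERROR.** A message can also report which of a great many constraints the sample violates most. Weights can therefore help even when (iii) fails. For $a>0$ and $0<\rho<1$, define
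$$\gamma(a,\rho)=\begin{cases}\sqrt{(1-\rho)a},&a\le1,\\ \sqrt{\rho(a-1)}+\sqrt{1-\rho},&1\le a\le1/(1-\rho),\\ \sqrt a,&a\ge1/(1-\rho).\end{cases}\tag{2.1}$$

**THEOREM 2.4.** *Assume (C) and $\log M/\log n\to a\in(0,\infty)$.*

*(a) Suppose each component of $h$ has variance at most $\rho$ and each component of $r$ has variance at most $1-\rho$. Then there are asymptotically uniform weightings with*
$$\max_l\|e_l\|_\infty\le\big(\gamma(a,\rho)+o_p(1)\big)\sqrt{2\log n}.$$
*Given $a$ and $\rho$, they can be built from the distribution of $X$ and any uniformly bounded centered $u(X)$ whose components approach those of $h$ uniformly in $L_2$.*

*(b) If $\operatorname{Cov}(h)=\rho I_N$ and $\operatorname{Cov}(r)=(1-\rho)I_N$, then all asymptotically uniform weightings satisfy*
$$\max_l\|e_l\|_\infty\ge\big(\gamma(a,\rho)-o_p(1)\big)\sqrt{2\log n}.$$

In case (b), the unweighted estimates have the constant $\sqrt a$ and the efficient linear terms $S(r_l)$ have the constant $\sqrt{(1-\rho)a}$. The three lines of (2.1) thus correspond to full gain, partial gain and no gain.

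**QUANTILES AND QUANTILE REGRESSION.** For the check function at level $p$, with response $y$ and regressor $v$, we have $D(z)=v(\mathbf 1[y\le\theta^\top v]-p)$ and
$$R(z,t)=\int_0^{t^\top v}\big(\mathbf 1[y\le\theta^\top v+s]-\mathbf 1[y\le\theta^\top v]\big)\,ds.$$
Hence (C) holds if the regressors are uniformly bounded, the conditional densities $f(\cdot\mid v)$ are uniformly equicontinuous, and the matrices $H=E(f(\theta^\top V\mid V)VV^\top)$ have eigenvalues bounded away from zero and infinity. Quantiles are the case $v=1$.

**RANDOMIZED TRIALS.** The Cox regression example in [20] takes its side information from randomization. Theorem 2.1 covers this kind of information because it does not require identical distributions: condition on the baseline covariates and let $X_j$ be the treatment. It then applies to any bounded influence function. Theorems 2.3 and 2.4 are not claimed for the partial likelihood.

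## 3. A small example

Let one observation consist of $M$ independent bivariate normal pairs $(X^{(l)},Y^{(l)})$ with unit variances and correlation $0.7$, the correlation used in [20]. The $X^{(l)}$ are known to be independent standard normal, and $\theta_l$ is the median of $Y^{(l)}$.

The influence function is proportional to $\operatorname{sign}(Y^{(l)}-\theta_l)$. Two copies of $Y^{(l)}$ that are conditionally independent given $X^{(l)}$ have correlation $0.49$. The explained fraction of the variance is therefore
$$\rho=\arcsin(0.49)/\arcsin(1)\approx0.326.$$
Treated separately, each median can have its asymptotic variance reduced by about a third.

The functions $h_l$ are orthogonal with equal norms. By Theorem 2.3, asymptotically uniform weights can be efficient for all the medians if and only if $M=o(n)$. If $M/n$ stays away from zero, Theorem 2.2(b) shows that weights with design effect tending to one give no asymptotic reduction in the average mean squared error of the linear terms. The maximal error can still be reduced. Table 1 gives the limits from Theorem 2.4, after rescaling; they are not simulated values.

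TABLE 1. *Smallest limiting ratio $\gamma(a,\rho)/\sqrt a$ of weighted to unweighted maximal error, for $n^a$ medians and asymptotically uniform weights.*

| $a$ | $\le1$ | 1.05 | 1.1 | 1.2 | 1.3 | $\ge1.484$ |
|---|---|---|---|---|---|---|
| Ratio | 0.821 | 0.926 | 0.955 | 0.983 | 0.994 | 1 |

## 4. Details of the proofs

The letter $K$ denotes constants that may change from line to line. They are absolute until (C) is used. For a weighting we write $x_j=n\pi_j-1$. The empirical measures of samples $\mathbf X,\mathbf X',\mathbf X^\circ$ are $P_n,P_n',P_n^\circ$, and $\bar P=EP_n$. The dual norm is $\|\cdot\|_*$. The random suprema below are over finite-dimensional parameters, so they are measurable after completion.

By appending the index $j$ to $X_j$ and $Z_j$, we may assume that the conditional distribution of $Z_j$ given $X_j$ does not depend on $j$. Then $h$ and $r$ are defined in the setting of Theorem 2.1 too. Jensen's inequality gives $\sup\|h\|\le\Gamma(h)\le\Gamma(\varphi)$. For fixed coefficients $a_j$, symmetrization gives
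$$E\Big(\Big\|\sum_ja_jr(Z_j)\Big\|\ \Big|\ \mathbf X\Big)\le2\Gamma(\varphi)\Big(\sum_ja_j^2\Big)^{1/2}.\tag{4.1}$$
If $\mathbf X^\circ$ is an independent copy of $\mathbf X$, symmetrization and contraction [13, Chapters 4 and 6] give
$$E\sup_{\|v\|_*\le1}\sqrt n\,(P_n-P_n^\circ)|v^\top h|\le2\Gamma(h).\tag{4.2}$$
By Jensen's inequality, (4.2) also holds with $\bar P$ in place of $P_n^\circ$.

Call a message $J$ *$\eta$-detachable* if $(\mathbf X,J)$ can be coupled with a copy $\mathbf X'$ of $\mathbf X$ that is independent of $J$ and satisfies $E\#\{j:X_j\ne X_j'\}\le\eta n$.

Marton's inequality [15] states that a distribution with relative entropy $\kappa$ with respect to a product of $n$ distributions can be coupled with that product so that the expected number of unequal coordinates is at most $\sqrt{n\kappa}$. The coupling is constructed one coordinate at a time and is measurable in parameters. Applying it conditionally on $J$ shows that
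$$\text{every message } J\text{ is }\sqrt{I(J;\mathbf X)/n}\text{-detachable.}\tag{4.3}$$

The first lemma is due to Alon *et al.* [1]. We include their argument to obtain the form we need. Fix $t<t'$. Say that $\mathscr G\subset\mathbb R^m$ *shatters* $T\subset\{1,\dots,m\}$ if for every $T'\subset T$ some $g\in\mathscr G$ is at least $t'$ on $T'$ and at most $t$ on $T\setminus T'$.

**LEMMA 4.1.** *Suppose that $\mathscr G$ is nonempty and shatters no set of more than $d$ elements, where $0<d\le m$. There is a family $\mathscr A$ of sets, with $\log\#\mathscr A\le Km(d/m)^{3/4}$, such that every $g\in\mathscr G$ satisfies $\{g\ge t'\}\subset A\subset\{g>t\}$ for some $A\in\mathscr A$.*

**PROOF.** Let $s(\mathscr H)$ count the sets shattered by $\mathscr H\subset\mathscr G$. For a coordinate $j$, put $\mathscr H_0=\{g\in\mathscr H:g_j\le t\}$ and $\mathscr H_1=\{g\in\mathscr H:g_j\ge t'\}$. Neither family shatters a set containing $j$. If both shatter $T$, then $\mathscr H$ shatters both $T$ and $T\cup\{j\}$. Hence $s(\mathscr H)\ge s(\mathscr H_0)+s(\mathscr H_1)$.

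Given $g$, start with $\mathscr H=\mathscr G$ and go through the coordinates in order. At $j$, choose the label $i$ with the larger $s(\mathscr H_i)$, breaking ties in favor of 1. If $g\in\mathscr H_{1-i}$, reverse the label, record $j$, and replace $\mathscr H$ by $\mathscr H_{1-i}$. Let $A$ be the set of coordinates finally labeled 1. It satisfies the required inclusions and is determined by the recorded coordinates.

Each record at least halves $s(\mathscr H)$, which stays positive and is initially at most $(em/d)^d$. There are thus at most $d'=d\log_2(em/d)$ records. The number of possible sets $A$ is at most $\sum_{i\le d'}\binom mi\le(em/d)^{d'}$. Finally, $y\log^2(e/y)\le Ky^{3/4}$ on $(0,1]$. □

The next lemma lets us choose weights before the problem. Let $\mathbf X,\mathbf X'$ be jointly distributed, and let $a_j,a_j'$ be bounded functions of them. Let $\mathscr X$ be the set of measurable functions $x(\mathbf X,\mathbf X')$ with values in a given compact convex subset of $\mathbb R^n$. Put
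$$F_h(x)=n^{-1/2}E\Big\|\sum_j\big(a_jh(X_j)+(a_j'-x_j)h(X_j')\big)\Big\|.$$

**LEMMA 4.2.** *Suppose that for every function $h$ and norm with $\Gamma(h)\le1$, some $x\in\mathscr X$ has $F_h(x)\le\beta$. Then one $x\in\mathscr X$ has this property for all of them.*

**PROOF.** The set $\mathscr X$ is convex and weakly compact in $L_2$, and each $F_h$ is convex and weakly lower semicontinuous. Take finitely many $h^{(i)}$, with their norms, and a probability vector $\mu$. Stack those with $\mu_i>0$ and use the norm $\sum_i\mu_i\|\cdot\|_{(i)}$. The stacked function has Rademacher constant at most one, so $\min_x\sum_i\mu_iF_{h^{(i)}}(x)\le\beta$.

By the minimax theorem, some $x$ has $\max_iF_{h^{(i)}}(x)\le\beta$. The weakly compact sets $\{F_h\le\beta\}$ therefore have the finite intersection property, and so have a common point. □

We can now show that weights reproduce the effect of changing a small part of the sample.

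**LEMMA 4.3.** *Let $0<\varepsilon<1$. Let $\mathbf X'$ be a copy of $\mathbf X$, coupled with it so that $E\#\{j:X_j\ne X_j'\}\le\varepsilon^8n$. There is an $x=x(\mathbf X,\mathbf X')\in[-\varepsilon,\varepsilon]^n$ with $\sum_jx_j=0$ such that, for all bounded $h$ and all norms,*
$$n^{-1/2}E\Big\|\sum_jh(X_j)-\sum_j(1+x_j)h(X_j')\Big\|\le K\varepsilon\Gamma(h).$$

**PROOF.** By Lemma 4.2 it suffices to treat one $h$ with $\Gamma(h)\le1$. Let
$$\mathscr G=\{v^\top h-\alpha:\|v\|_*\le1,\ |\alpha|\le1\}.$$
Put $w=\varepsilon/6$, so that $(1+w)^4\le1+\varepsilon$.

*Step 1: relative deviations at one level.* Fix $t>0$ and put $t'=(1+w)t$. Define the nonnegative variables
$$A_t(\mathbf X)=\sup_{g\in\mathscr G}\big\{P_n(g\ge t')-(1+w)\bar P(g>t)\big\},$$
$$B_t(\mathbf X)=\sup_{g\in\mathscr G}\big\{\bar P(g\ge t')-(1+w)P_n(g>t)\big\}.$$
We claim that
$$EA_t+EB_t\le Kw^{-5/2}(t\sqrt n)^{-3/2}.\tag{4.4}$$
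By Jensen's inequality, each expectation is at most that of
$$\sup_{g\in\mathscr G}\{P_n(g\ge t')-(1+w)P_n^\circ(g>t)\},\tag{4.5}$$
where $\mathbf X^\circ$ is an independent copy of $\mathbf X$.

If $\mathscr G$ shatters points $\xi_1,\dots,\xi_d$, then
$$dwt/2\le E\sup_{g\in\mathscr G}\sum_{i\le d}\sigma_ig(\xi_i)\le2\sqrt d,$$
so $d\le16/(wt)^2$. Apply Lemma 4.1 to the $2n$ indexed points of the two samples. It gives a family $\mathscr A$ with $\log\#\mathscr A\le Kn(wt\sqrt n)^{-3/2}$.

Now interchange $X_j$ and $X_j^\circ$ according to independent signs $\sigma_j$. This preserves the distribution of (4.5). If $N_1$ and $N_2$ count the elements of $A\in\mathscr A$ assigned to the two samples, then
$$N_1-(1+w)N_2=(1+w/2)\sum_j\sigma_jb_j-(w/2)\#A,$$
with $b_j\in\{0,\pm1\}$ and $\sum_jb_j^2\le\#A$. Over the signs, the moment generating function of this variable at $w/3$ is at most one. Its maximum over $\mathscr A$ thus has expectation at most $3w^{-1}\log\#\mathscr A$. This maximum dominates $n$ times (4.5), which proves (4.4).

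*Step 2: integration over levels.* Put $\kappa=(1+w)^2$, and let $\hat\eta$ be the fraction of coordinates at which $\mathbf X$ and $\mathbf X'$ differ. We can compare the two samples either directly or through $\bar P$. For all $g\in\mathscr G$ this gives
$$P_n(g\ge\kappa t)\le\kappa P_n'(g>t)+\min\big\{\hat\eta,\ A_{(1+w)t}(\mathbf X)+2B_t(\mathbf X')\big\}.$$
By (4.4), the integral of the last term over $t>0$ has expectation at most
$$\int_0^\infty\min\big\{\varepsilon^8,\ K\varepsilon^{-5/2}(t\sqrt n)^{-3/2}\big\}\,dt\le K\varepsilon n^{-1/2}.$$
Integrate the inequality, and repeat with the samples interchanged. We obtain a variable $\zeta\ge0$ with $E\zeta\le K\varepsilon n^{-1/2}$ such that, for all $g\in\mathscr G$,
$$P_ng_+\le(1+\varepsilon)P_n'g_++\zeta,\qquad P_n'g_+\le(1+\varepsilon)P_ng_++\zeta.$$
The first inequality for $g$ and the second for $-g$ yield
$$(P_n-P_n')g\le\varepsilon P_n'|g|+2\zeta,\qquad g\in\mathscr G.\tag{4.6}$$

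*Step 3: duality.* Over $x\in[-\varepsilon,\varepsilon]^n$ with $\sum_jx_j=0$, the maximum of $\sum_jx_jg_j$ is $\varepsilon\min_\alpha\sum_j|g_j-\alpha|$. By the minimax theorem,
$$\min_x\Big\|(P_n-P_n')h-\frac1n\sum_jx_jh(X_j')\Big\|=\max_{\|v\|_*\le1}\Big\{(P_n-P_n')v^\top h-\varepsilon\min_\alpha P_n'|v^\top h-\alpha|\Big\}.$$
The inner minimum is attained at a median, which lies in $[-1,1]$. Since $P_n-P_n'$ annihilates constants, (4.6) bounds the right side by $2\zeta$. The minimizing $x$ of least Euclidean norm is measurable, and the lemma follows. □

**PROPOSITION 4.1.** *If $J$ is $\varepsilon^8$-detachable, the conclusion of Theorem 2.1(a) holds with the error term $K\varepsilon\Gamma(\varphi)$.*

**PROOF.** Take $(\mathbf X,J,\mathbf X')$ as in the definition and $x$ as in Lemma 4.3. Conditionally on this triple, draw the $Z_j$ independently from their conditional distributions given $X_j$. Put $Z_j'=Z_j$ if $X_j'=X_j$. Otherwise draw $Z_j'$ independently from the conditional distribution given $X_j'$.

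Then $(\mathbf Z,J)$ has its original distribution. The sample $\mathbf Z'$ is a copy of $\mathbf Z$ and is conditionally independent of $(\mathbf X,J)$ given $\mathbf X'$. In particular, it is independent of $J$. Define
$$\Delta=n^{-1/2}\sum_j\big((1+x_j)\varphi(Z_j')-\varphi(Z_j)\big).$$
The contribution of $h$ to $\Delta$ is bounded by Lemma 4.3. That of $r$ is
$$n^{-1/2}\sum_jx_jr(Z_j')+n^{-1/2}\sum_{j:X_j\ne X_j'}\big(r(Z_j')-r(Z_j)\big).$$
By (4.1), applied conditionally on the triple, its expected norm is at most $(2\varepsilon+4\varepsilon^4)\Gamma(\varphi)$. Thus $E\|\Delta\|\le K\varepsilon\Gamma(\varphi)$.

Define $\pi_j(\mathbf X')=(1+E(x_j\mid\mathbf X'))/n$. This weighting is $\varepsilon$-uniform and depends only on the coupling. We have $E(x\mid\mathbf Z')=E(x\mid\mathbf X')$ and $E(c(J)\mid\mathbf Z')=Ec(J)$. Hence
$$n^{1/2}\sum_j\pi_j(\mathbf X')\varphi(Z_j')=E\big(S(\varphi)-c(J)+Ec(J)+\Delta\ \big|\ \mathbf Z'\big).$$
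The left side is distributed as $S^\pi(\varphi)$. Jensen's inequality and the Lipschitz property of $L$ complete the proof. □

For the converse we use *unbiased rounding*. Suppose $E\sum_j|x_j|\le\eta n$ with $0<\eta\le1$. Round each $x_j$ independently to an adjacent integer $\nu_j$ with conditional mean $x_j$. Then $E|\nu_j|=E|x_j|$, and the conditional variance of $\nu_j$ is at most $|x_j|$. For any points $\xi_j$ given before the rounding,
$$n^{-1/2}E\Big\|\sum_j(\nu_j-x_j)h(\xi_j)\Big\|\le2\sqrt\eta\,\Gamma(h),\qquad\operatorname{Ent}(\nu)\le Kn\sqrt\eta,\tag{4.7}$$
where $\operatorname{Ent}$ is Shannon entropy. The first bound is symmetrization. For the second, compare with independent integers having probabilities proportional to $(\eta/2)^{|i|}$. This gives $\operatorname{Ent}(\nu)\le n\eta\log(2/\eta)+Kn\eta$.

**PROOF OF THEOREM 2.1.** Part (a) follows from (4.3) and Proposition 4.1, with $\delta=(\varepsilon/K)^{16}$.

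For (b), none of the objects constructed below, apart from the decoders, depends on $\varphi$. We normalize $\Gamma(\varphi)=1$.

*Step 1: a detachable message.* We have $E\sum_j|x_j|\le n\sqrt\delta$. Round $x$ to $\nu$, and put
$$J_1=\big(\nu,(X_j)_{j:\nu_j\ne0}\big),\qquad c_1(J_1)=-n^{-1/2}\sum_j\nu_jh(X_j).$$
By (4.1) and (4.7),
$$E\|S^\pi(\varphi)-S(\varphi)+c_1(J_1)\|\le4\delta^{1/4}.\tag{4.8}$$
Given $J_1$, consider the relative entropy of the unrevealed coordinates with respect to their original product distribution. By the chain rule, its expectation is at most $I(\nu;\mathbf X)\le\operatorname{Ent}(\nu)\le Kn\delta^{1/4}$.

Apply Marton's coupling to these coordinates, and draw the revealed ones afresh. The resulting copy of $\mathbf X$ is independent of $J_1$. On average at most $n\sqrt\delta$ coordinates are revealed, so $J_1$ is $K\delta^{1/8}$-detachable.

*Step 2: uniform weights.* Fix $\varepsilon_1\in(0,1)$ and take $\delta$ so small that $K\delta^{1/8}\le\varepsilon_1^8$. Put $b=Ec_1(J_1)$. Proposition 4.1, applied to the loss $L(\cdot-b)$, and (4.8) give an $\varepsilon_1$-uniform weighting $\pi'=(1+x')/n$ such that
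$$EL\big(S^{\pi'}(\varphi)-b\big)\le EL\big(S^\pi(\varphi)\big)+K\varepsilon_1.\tag{4.9}$$

*Step 3: a short message.* Let $\mathbf X^\circ$ be an independent copy of $\mathbf X$. By duality,
$$\min_{x^\circ\in[-\varepsilon_1,\varepsilon_1]^n}n^{-1/2}\Big\|\sum_jx_j'h(X_j)-\sum_jx_j^\circ h(X_j^\circ)\Big\|\le\varepsilon_1\sqrt n\sup_{\|v\|_*\le1}(P_n-P_n^\circ)|v^\top h|.$$
By (4.2), the right side has expectation at most $2\varepsilon_1$. Lemma 4.2 provides one $x^\circ(\mathbf X,\mathbf X^\circ)$ that achieves this bound in expectation for all $h$.

Round $x^\circ$ to $\nu^\circ$ and let $J=(\mathbf X^\circ,\nu^\circ)$. Since $\mathbf X^\circ$ is independent of $\mathbf X$,
$$I(J;\mathbf X)\le\operatorname{Ent}(\nu^\circ)\le Kn\sqrt{\varepsilon_1}.$$
For the decoder $c(J)=b-n^{-1/2}\sum_j\nu_j^\circ h(X_j^\circ)$, (4.1) and (4.7) give
$$E\big\|S^{\pi'}(\varphi)-b-S(\varphi)+c(J)\big\|\le K\sqrt{\varepsilon_1}.$$
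Together with (4.9), this proves (b) on taking $\varepsilon_1=(\varepsilon/K)^2$. □

We shall twice use the Gaussian channel bound. If $T(\mathbf X)\in\mathbb R^q$ has identity covariance and $G$ is an independent standard normal vector, then
$$I(T+\eta G;\mathbf X)\le(q/2)\log(1+\eta^{-2})\le q/(2\eta^2).\tag{4.10}$$

**PROOF OF THEOREM 2.2.** If $\operatorname{deff}(\pi)\le1+\delta$ with $\delta\le1$, conditioning on $\mathbf X$ and using $\|r\|\le2$ gives
$$\big|E\|S^\pi(\varphi)\|^2-E\|S^\pi(h)\|^2-E\|r\|^2\big|\le\frac4n\sum_jE|2x_j+x_j^2|\le12\sqrt\delta.\tag{4.11}$$
It therefore suffices to study $S^\pi(h)$.

(a) Let $\pi^*$ minimize $\|S^\pi(h)\|$ over $\varepsilon_1$-uniform vectors. Then $\|S^{\pi^*}(h)\|\le\|S(h)\|$, and $E\|S(h)\|^4\le3$. The function $\|y\|^2-(\|y\|-A)_+^2$ is convex, $2A$-Lipschitz and increasing in $\|y\|$. It differs from $\|y\|^2$ by at most $\|y\|^4/A^2$.

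Apply Proposition 4.1 to $h$ and this function, with $A=\varepsilon_1^{-1/3}$. Since $ES(h)=0$, centering a decoder does not increase its mean squared error. We obtain
$$E\|S^{\pi^*}(h)\|^2\le E\|S(h)-c(J)\|^2+K\varepsilon_1^{2/3}\tag{4.12}$$
for every $\varepsilon_1^8$-detachable $J$ and every decoder.

Let $T$ consist of the first $\lfloor\delta n\rfloor$ standardized principal components of $S(h)$, omitting those with variance zero. Take $J=T+\varepsilon_1G$. The linear decoder has mean squared error at most $\Lambda(\delta n)+\varepsilon_1^2$. By (4.3) and (4.10), $J$ is $\varepsilon_1^8$-detachable when $\delta\le\varepsilon_1^{18}$. Now use (4.11) and (4.12), with $\varepsilon_1$ small.

(b) Let $q=\lfloor\varepsilon n\rfloor$, and let $g$ be the projection of $h$ on the eigenvectors with index greater than $q$. Since $\sum_i\lambda_i\le1$, we have $\lambda_{q+1}\le1/(\varepsilon n)$. Hence
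$$E\langle g(X_j),S(g)\rangle^2\le\frac1n+\sum_{i>q}\lambda_i^2\le\frac2{\varepsilon n}.$$
Also,
$$\|S^\pi(h)\|^2\ge\|S^\pi(g)\|^2\ge\|S(g)\|^2+2n^{-1/2}\sum_jx_j\langle g(X_j),S(g)\rangle.$$
By the Cauchy–Schwarz inequality,
$$E\|S^\pi(h)\|^2\ge\Lambda(\varepsilon n)-2\sqrt{2\delta/\varepsilon}.\tag{4.13}$$
With (4.11), this proves (b) for small $\delta$. □

The passage to M-estimates uses the convexity argument of Hjort and Pollard [11]. Because $R_l\ge0$, it applies to all nearly uniform weights at once.

**LEMMA 4.4.** *Assume (C) and let $\varepsilon_n\to0$. There are numbers $\eta_n\to0$ and events $\Omega_{nl}$, with $\max_lP(\Omega_{nl}^c)=O(n^{-A})$ for every $A$, on which the following holds for all $\varepsilon_n$-uniform vectors. If $s_l=S^\pi(\varphi_l)$ and $\min(|e_l|,|s_l|)\le\log n$, then*
$$|e_l-s_l|\le\eta_n\big(1+\min(|e_l|,|s_l|)\big).$$

**PROOF.** Omit $l$, take $n$ large, and consider $|t|\le3\log n$. The summands of $\sum_jR(Z_j,t/\sqrt n)$ lie between zero and $Kn^{-1/2}\log n$. Their means add up to at most $K\log^2n$, so their variances add up to at most $Kn^{-1/2}\log^3n$. By convexity, the sum is $K\sqrt n$-Lipschitz in $t$.

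Apply Bernstein's inequality, with deviation $n^{-1/8}$, on a grid of mesh $1/n$. Outside an event of the stated probability,
$$\Big|\sum_jR(Z_j,t/\sqrt n)-t^\top Ht/2\Big|\le\alpha_n(1+|t|^2)$$
for some $\alpha_n\to0$. As $R\ge0$, this remains true, with a larger $\alpha_n\to0$, when the summands are multiplied by $n\pi_j$. Hence the convex function
$$\Psi(t)=n\sum_j\pi_j\big(m(Z_j,\theta+t/\sqrt n)-m(Z_j,\theta)\big)$$
differs from $t^\top Ht/2-s^\top Ht$ by at most $\alpha_n(1+|t|^2)$.

If $|s|\le\log n$, then $\Psi>\Psi(s)$ on the sphere of radius $\alpha_n^{1/3}(1+|s|)$ about $s$. Minimizers therefore exist and lie inside this sphere.

If $|e|\le\log n$ and $e\ne s$, move from $e$ toward $s$ by the distance $d=\alpha_n^{1/2}(1+|e|)$. Since $e$ minimizes $\Psi$,
$$0\le-d|s-e|/B+Bd^2/2+K\alpha_n(1+|e|)^2.$$
Thus $|s-e|\le K\alpha_n^{1/2}(1+|e|)$. □

**PROOF OF THEOREM 2.3.** The variables $S(r_l)$ are uniformly tight, so Lemma 4.4 shows that (i) implies (ii). If $\operatorname{deff}(\pi)\to1$, then $S^\pi(r_l)-S(r_l)\to0$ in $L_2$, uniformly in $l$. The convergence in (ii) is therefore equivalent to $S^\pi(h_l)\to0$ in probability, uniformly in $l$.

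Assume (iii). Let $T$ be the vector of normalized sample sums of an orthonormal basis of $V_n$. Put $J=T+\eta_nG$, where $\eta_n^4=(1+\dim V_n)/n$. By (4.10), $I(J;\mathbf X)=o(n)$. Projecting $h_l$ on $V_n$ gives centered linear decoders with $\max_lE|S(h_l)-c_l(J)|\to0$. Theorem 2.1(a) yields one asymptotically uniform sequence of weightings with $\max_lE|S^\pi(h_l)|\to0$. Lemma 4.4 now gives (i), with weights of the asserted form.

Assume (ii), and write $h^1,\dots,h^N$ for the components of $h$. The message $J_1$ from the proof of Theorem 2.1(b) is $o(1)$-detachable. By (4.8), it has decoders $c^i$ with $S(h^i)-c^i(J_1)\to0$ in probability, uniformly in $i$. The $S(h^i)$ have uniformly bounded fourth moments. After truncating the decoders at a level that tends to infinity slowly enough, the convergence holds in $L_2$, uniformly in $i$.

For a probability vector $\mu$, use the norm $(\sum_i\mu_iy_i^2)^{1/2}$, omitting components with $\mu_i=0$. Let $\Lambda_\mu$ be the corresponding eigenvalue tail. After a fixed rescaling, (4.12) and (4.13) show that
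$$\sup_\mu\Lambda_\mu(\varepsilon n)\to0\qquad\text{for every }\varepsilon\in(0,1).$$
Let $q=\lfloor\varepsilon n\rfloor$, and let $A$ range over the self-adjoint operators on the span of the $h^i$ in $L_2$ with $0\le A\le I$ and $\operatorname{tr}A\le q$. The minimax theorem and the variational formula for sums of eigenvalues give
$$\min_A\max_i\langle h^i,(I-A)h^i\rangle=\max_\mu\min_A\sum_i\mu_i\langle h^i,(I-A)h^i\rangle=\max_\mu\Lambda_\mu(q).$$
For a minimizing $A$, let $V$ be spanned by the eigenvectors with eigenvalue at least $1/2$. Then $\dim V\le2\varepsilon n$, and the projection on $V^\perp$ is at most $2(I-A)$. Thus $\max_i\operatorname{dist}(h^i,V)\to0$. Letting $\varepsilon$ tend to zero slowly proves (iii). □

**PROOF OF THEOREM 2.4.** Use the maximum norm and put $\ell=\sqrt{2\log n}$, so that $\Gamma(\varphi)=O(\ell)$. Superscripts denote scalar components.

(a) Let $U_i=S(u^i)$; one may take $u=h$. Fix $\beta>(a-1)_+$ and put $\tau=\sqrt{\rho\beta}\,\ell$. Let $J_i$ be the integer part of $U_i$ if $|U_i|>\tau$, and zero otherwise. Bernstein's inequality gives $P(|U_i|>\tau)\le n^{-\beta+o(1)}$, and $J_i$ takes $O(\sqrt n)$ values. Hence
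$$I(J;\mathbf X)\le\sum_i\operatorname{Ent}(J_i)\le n^{a-\beta+o(1)}=o(n).$$
Moreover, $EJ_i=O(1)$ uniformly in $i$, and $|U_i-J_i|\le\min(|U_i|,\tau)$ for large $n$. For every $t\in[0,1]$ it follows that
$$|S(\varphi^i)-J_i+EJ_i|\le(1-t)\tau+t|U_i|+|S(\varphi^i)-U_i|+O(1).$$
The sum of the two middle terms is the largest of four normalized sums of bounded centered variables. Since $h^i$ and $r^i$ are uncorrelated, each has variance at most $t^2\rho+1-\rho+o(1)$. By Bernstein's inequality and a union bound, the maximum over $i$ exceeds $\sqrt{a(t^2\rho+1-\rho)}\,\ell$ by an expected amount $o(\ell)$.

Choose $t=\min\{1,\sqrt{(a-1)_+(1-\rho)/\rho}\}$. Substitution shows that
$$(1-t)\sqrt{\rho(a-1)_+}+\sqrt{a(t^2\rho+1-\rho)}=\gamma(a,\rho).$$
Let $\beta$ decrease to $(a-1)_+$ slowly enough, and put $L(y)=(\|y\|_\infty-\gamma(a,\rho)\ell)_+$. Then $I(J;\mathbf X)=o(n)$ and $EL(S(\varphi)-J+EJ)=o(\ell)$. Theorem 2.1(a) gives asymptotically uniform weightings with $EL(S^\pi(\varphi))=o(\ell)$. Lemma 4.4 and a union bound over $l$ prove (a).

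(b) We use the following fact. Let $T\in\mathbb R^q$ be $n^{-1/2}$ times a sum of $n$ independent centered vectors with uniformly bounded components. Suppose $\log q/\log n\to\beta\in(0,\infty)$ and $\operatorname{Cov}(T)=vI_q+o(1)$ uniformly in the entries, with $v>0$. Then
$$\max_iT_i\ge\big(\sqrt{v\beta}-o_p(1)\big)\ell.\tag{4.14}$$
Indeed, by [6, Corollary 2.1], the distribution function of this maximum differs uniformly by $o(1)$ from that for a centered normal vector with the same covariance. For that vector, (4.14) follows from Slepian's inequality, by comparison with equicorrelated variables whose correlation tends to zero.

By Hoeffding's inequality, a union bound and asymptotic uniformity, the conditional covariance of $S^\pi(r)$ given $\mathbf X$ is $(1-\rho)I_N+o_p(1)$, uniformly in the entries. We may therefore apply (4.14) conditionally, with a set of components and with signs chosen as functions of $\mathbf X$.

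If $a\le1$, use all the components, with the signs of the $S^\pi(h^i)$. This gives $\|S^\pi(\varphi)\|_\infty\ge(\sqrt{(1-\rho)a}-o_p(1))\ell$.

If $a>1$, fix $0<\beta<a-1$ and $\eta>0$. Form $q=n^{a-\beta+o(1)}$ disjoint groups of $\lfloor n^\beta\rfloor$ components, and note that $q/n\to\infty$. By (4.14) and Markov's inequality, with probability tending to one at least $q/2$ groups contain a component with $S(h^i)\ge(\sqrt{\rho\beta}-\eta)\ell$.

The weights cannot lower many of these components. If $g$ is an average of $\lceil q/4\rceil$ distinct components of $h$, orthogonality gives $\bar P|g|\le2q^{-1/2}$. By (4.2), uniformly over such $g$,
$$|S^\pi(g)-S(g)|\le\varepsilon_n\sqrt n\,P_n|g|\le\varepsilon_n\big(2\sqrt{n/q}+O_p(\ell)\big)=o_p(\ell).$$
With probability tending to one, fewer than $\lceil q/4\rceil$ components are therefore lowered by more than $\eta\ell$. There remains a set of $\lfloor q/5\rfloor$ components, determined by $\mathbf X$, on which $S^\pi(h^i)\ge(\sqrt{\rho\beta}-2\eta)\ell$.

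Apply (4.14) conditionally to $S^\pi(r)$ on this set. With probability tending to one,
$$\|S^\pi(\varphi)\|_\infty\ge\big(\sqrt{\rho\beta}+\sqrt{(1-\rho)(a-\beta)}-3\eta\big)\ell.$$
As $\eta\downarrow0$ and $\beta\uparrow\min(\rho a,a-1)$, the constant tends to $\gamma(a,\rho)$.

In both cases, either $\max_l|e_l|>\log n$, or Lemma 4.4 transfers the bound to the M-estimates. This proves (b). □
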